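# A Short Proof of the Minimax Rate for Sequential Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Gu and Lafferty that local polynomial regression, with a smaller bandwidth for each new observation, converges at the minimax rate. A single random number controls both the bias and the variance. Lagrange interpolation bounds this number by reciprocals of binomial counts, so no limiting moment matrix, eigenvalue estimate or concentration inequality is needed. The bounds hold for finite samples and up to the boundary. For positive kernels such as the Gaussian, they apply to the expected risk of the unmodified estimator. For the usual compactly supported kernels they do so when the bandwidth constant exceeds an explicit threshold. Below the threshold the expected risk is infinite, and the rate holds in probability and after truncation.

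## 1. Introduction

A smoother that reads its data once must fix the bandwidth of each observation before the final sample size is known. Consider the model

$$Y_t=m(X_t)+\epsilon_t,\qquad t=1,2,\ldots \tag{1.1}$$

where the $X_t$ are independent with density $f$ on $[0,1]$. The errors are independent of each other and of the design, with mean zero and variance $\sigma^2$. An estimate based on $n$ observations has risk

$$R(\widehat m_n,m)=\mathbb E\int_0^1(\widehat m_n(x)-m(x))^2\,dx. \tag{1.2}$$

With uniform design and normal errors, no estimator has risk $o(n^{-2d/(2d+1)})$ uniformly over the functions whose $d$th derivative is bounded by a given positive constant (Stone, 1982; Györfi et al., 2002). The main result of Gu & Lafferty (2012), their Theorem 3.3, is the matching upper bound for a local polynomial fit of degree $d-1$ in which observation $t$ keeps the bandwidth $h_t=c\,t^{-1/(2d+1)}$ forever.

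We prove this bound by following one entry $\lambda$ of the inverse of the local Gram matrix. By the Cauchy–Schwarz inequality, the conditional mean squared error is at most $\lambda$ times a weighted sum of squared Taylor remainders plus a noise term. By Lagrange interpolation, $\lambda$ is small whenever $d$ separated intervals near $x$ each contain many observations. If an interval is empty, the same interpolation bound can be applied to the first $2d$ observations, whose weights do not change with $n$.

Estimators of this kind have a long history. Devroye & Wagner (1980) study recursive kernel regression, and Vilar-Fernández & Vilar-Fernández (1998) derive the asymptotic bias, variance and distribution of recursive local polynomial fits. The arXiv version of Gu & Lafferty (2012) refers for the proof of Theorem 3.3 to an appendix that it does not contain, so we compare our proof with the established methods for local polynomials. The classical method finds the limit of each entry of the rescaled Gram matrix and inverts the limit, which gives statements conditional on the design (Fan & Gijbels, 1996). Bounds on the expected risk in the batch setting control the smallest eigenvalue with high probability and then modify the estimator. Gaïffas (2005) adds a ridge term, while Chhor et al. (2022) and Ching et al. (2026), who also treat multivariate designs, truncate. Seifert & Gasser (1996) show that the unmodified batch estimator has infinite variance for compactly supported weights.

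Our tools also have precedents. Polynomial reproduction combined with a weighted Cauchy–Schwarz inequality is standard in the deterministic theory of moving least squares (Levin, 1998; Wendland, 2001; Lipman, 2009). The quantity $1/\lambda$ is the Christoffel function of the weighted design (Nevai, 1986). The binomial calculation is the one used for local averaging estimates by Györfi et al. (2002, Lemma 4.1). Our contribution is to replace the random matrix analysis with these tools, and to use the first $2d$ observations in place of a ridge or a truncation.

Section 2 recalls the estimator, and Section 3 contains the whole proof. Section 4 gives two extensions. Section 5 shows by example that the kernel conditions listed by Gu and Lafferty must be supplemented for the theorem to be true.

## 2. Sequential Local Polynomial Smoothing

Fix $d\ge2$, $c>0$ and a point $x\in[0,1]$. For $t\le n$ put

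$$h_t=c\,t^{-1/(2d+1)},\qquad h=h_n,\qquad w_t=\frac1{h_t}K\Big(\frac{X_t-x}{h_t}\Big).$$

Let $\boldsymbol v(y)=(1,y-x,\ldots,(y-x)^{d-1})^T$ and $\boldsymbol S_n=\sum_{t=1}^n w_t\boldsymbol v(X_t)\boldsymbol v(X_t)^T$. When $\boldsymbol S_n$ is invertible, the sequential estimator is

$$\widetilde m_n(x)=\sum_{t=1}^n w_t\,q(X_t)\,Y_t,\qquad q(y)=\boldsymbol e_1^T\boldsymbol S_n^{-1}\boldsymbol v(y), \tag{2.1}$$

where $\boldsymbol e_1=(1,0,\ldots,0)^T$. When $\boldsymbol S_n$ is singular, the estimator may be given any value.

Every polynomial $p$ of degree less than $d$ has the form $p(y)=\boldsymbol v(y)^T\boldsymbol\beta$. Therefore

$$\sum_{t=1}^n w_t\,q(X_t)\,p(X_t)=\boldsymbol e_1^T\boldsymbol S_n^{-1}\boldsymbol S_n\boldsymbol\beta=p(x). \tag{2.2}$$

The choice $p=q$ gives the number on which the proof rests:

$$\lambda:=q(x)=\sum_{t=1}^n w_t\,q(X_t)^2. \tag{2.3}$$

For a local constant fit, $\lambda$ would be $1/\sum_t w_t$, which is typically of order $1/n$. We shall see that it has this order in every degree.

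## 3. Risk Analysis

We make the following assumptions.

1. The function $m$ lies in $C^d[0,1]$. We write $L=\sup|m^{(d)}|/d!$.
2. The design density satisfies $0<f_0\le f\le f_1<\infty$ on $[0,1]$.
3. The kernel is nonnegative and bounded, $\int u^{2d}K(u)\,du<\infty$, and $K\ge\kappa$ on $[-a,a]$ for some $a,\kappa>0$.

The second assumption is implicit in Gu & Lafferty (2012). Their density is smooth, and their formula for the regression risk contains $\int dx/f(x)$, which for smooth $f$ is finite only if $f$ has no zero. The third holds for the Gaussian, box, Epanechnikov and other usual least squares weights. Its moment condition is stronger than their finite second moment, which is insufficient (Proposition 5.2). We do not need smoothness of $f$, symmetry of $K$ or normal errors.

The letter $C$ denotes positive constants depending only on $d,c,L,\sigma,f_0,f_1,K,a,\kappa$.

### 3.1. Bounds for a fixed design

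**Lemma 3.1.** *If $\boldsymbol S_n$ is invertible, then*

$$\mathbb E\big[(\widetilde m_n(x)-m(x))^2\mid X_1,\ldots,X_n\big]\le\lambda\Big(L^2\sum_{t=1}^n w_t|X_t-x|^{2d}+\frac{\sigma^2\|K\|_\infty}{h}\Big). \tag{3.1}$$

*Proof.* Let $p$ be the Taylor polynomial of $m$ at $x$ of degree $d-1$. The remainders $r_t=m(X_t)-p(X_t)$ satisfy $|r_t|\le L|X_t-x|^d$. By (2.2), the conditional bias is $\sum_t w_tq(X_t)r_t$. By Cauchy–Schwarz and (2.3), its square is at most $\lambda\sum_t w_tr_t^2$. The conditional variance is $\sigma^2\sum_t w_t^2q(X_t)^2\le\sigma^2\lambda\max_t w_t$, and $w_t\le\|K\|_\infty/h$. □

**Lemma 3.2.** *Take $d$ groups of design points within distance $\rho$ of $x$, ordered from left to right. Suppose that groups $i$ and $i+1$ are separated by a gap of length at least $g_i>0$, and that the weights $w_t$ in group $j$ have sum $W_j>0$. Then $\boldsymbol S_n$ is invertible and*

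$$\lambda\le\Gamma^2\sum_{j=1}^d\frac1{W_j},\qquad\text{where }\ \Gamma=\frac{\rho^{d-1}}{g_1\cdots g_{d-1}}. \tag{3.2}$$

*Proof.* If $\boldsymbol\beta^T\boldsymbol S_n\boldsymbol\beta=0$, the polynomial $\boldsymbol v(y)^T\boldsymbol\beta$ has a root in each of the $d$ groups, so $\boldsymbol\beta=0$. Thus $\boldsymbol S_n$ is positive definite and $\lambda>0$.

Let $\xi_j$ be a point of group $j$ at which $|q|$ is smallest. Then $\sum_jW_jq(\xi_j)^2\le\lambda$ by (2.3). The distance $|\xi_j-\xi_i|$ is at least $g_i$ for $i<j$, and at least $g_{i-1}$ for $i>j$. Lagrange's formula and Cauchy–Schwarz now give

$$\lambda=q(x)=\sum_{j=1}^d q(\xi_j)\prod_{i\ne j}\frac{x-\xi_i}{\xi_j-\xi_i}\le\Gamma\sum_{j=1}^d|q(\xi_j)|\le\Gamma\Big(\lambda\sum_{j=1}^d\frac1{W_j}\Big)^{1/2}.$$

Square and divide by $\lambda$. □

### 3.2. The rate of convergence

Divide $[0,1]$ into $\lceil1/(ah)\rceil$ equal blocks, and each block into $2d$ equal cells. Each block has length at most $ah$, and the total number of cells is $J\le C/h$. Let $N_I$ count the indices $n/2<t\le n$ for which $X_t$ lies in the cell $I$. Then $N_I$ is binomial with $k=\lceil n/2\rceil$ trials and success probability $p_I\ge f_0/J$, so $kp_I\ge nh/C$.

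Let $G$ be the event that every $N_I$ is positive. It does not depend on $x$, and

$$\mathbb P(G^c)\le\sum_I(1-p_I)^k\le Ch^{-1}e^{-nh/C}. \tag{3.3}$$

Since $nh=c\,n^{2d/(2d+1)}$, this probability decays faster than any power of $n$.

**Theorem 3.1.** *Let $n\ge4d$. For every $x\in[0,1]$, the matrix $\boldsymbol S_n$ is invertible on $G$, and*

$$\mathbb E\big[(\widetilde m_n(x)-m(x))^2\,\mathbf 1_G\big]\le Cn^{-2d/(2d+1)}.$$

*Proof.* Take every second cell $I_1,\ldots,I_d$ of the block containing $x$. Let group $j$ consist of the points counted by $N_{I_j}$. These points satisfy $|X_t-x|\le ah\le ah_t$ and $h_t\le2h$, so each has weight at least $\kappa/(2h)$. On $G$, Lemma 3.2 applies with $\rho=2d/J$ and $g_i=1/J$. Since $1/N\le2/(1+N)$ for $N\ge1$, it gives

$$\lambda\mathbf 1_G\le Ch\sum_{j=1}^d\frac1{1+N_{I_j}}. \tag{3.4}$$

For any $t\le n$, at least $k-1$ of the trials defining $N_I$ are independent of $X_t$. With $B$ binomial with parameters $k-1$ and $p_I$, we therefore have

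$$\mathbb E\Big[\frac1{1+N_I}\,\Big|\,X_t\Big]\le\mathbb E\frac1{1+B}=\int_0^1(1-p_I+p_Iz)^{k-1}dz\le\frac1{kp_I}\le\frac C{nh}.$$

Hence $\mathbb E[\lambda\mathbf 1_G\mid X_t]\le C/n$ for every $t\le n$. A change of variables also gives

$$\mathbb E\big[w_t|X_t-x|^{2d}\big]\le f_1h_t^{2d}\int u^{2d}K(u)\,du.$$

Multiply (3.1) by $\mathbf 1_G$ and take expectations, conditioning on $X_t$ in the $t$th term. The result is

$$\mathbb E\big[(\widetilde m_n(x)-m(x))^2\,\mathbf 1_G\big]\le C\Big(\frac1n\sum_{t=1}^nh_t^{2d}+\frac1{nh}\Big). \tag{3.5}$$

Comparison with an integral shows that $\sum_{t\le n}h_t^{2d}\le(2d+1)nh^{2d}$. Both $h^{2d}$ and $1/(nh)$ are constant multiples of $n^{-2d/(2d+1)}$. □

The indicator can be dropped when the first $2d$ windows cover $[0,1]$, in the sense that $ah_{2d}\ge1$. If $K$ is continuous and everywhere positive, then $a$ can be taken as large as we like, and this condition holds for every $c>0$. This includes the Gaussian kernel used by Gu and Lafferty.

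**Theorem 3.2.** *Suppose that $ah_{2d}\ge1$ and $n\ge4d$. Then almost surely $\boldsymbol S_n$ is invertible for every $x$, and*

$$R(\widetilde m_n,m)\le\sup_{x\in[0,1]}\mathbb E(\widetilde m_n(x)-m(x))^2\le Cn^{-2d/(2d+1)}.$$

*Proof.* Each of the first $2d$ observations has weight at least $\kappa/c$. Sort these points, and let $s_1,\ldots,s_{2d-1}$ be the spacings between neighbors, which are almost surely positive. Cut at the $d-1$ largest spacings to form $d$ groups. The geometric mean of these spacings is at least the geometric mean of all the spacings, so Lemma 3.2 with $\rho=1$ gives

$$\lambda\le CZ,\qquad Z=(s_1\cdots s_{2d-1})^{-(2d-2)/(2d-1)}. \tag{3.6}$$

The spacings have joint density at most $(2d)!\,f_1^{2d}$ on $[0,1]^{2d-1}$, and $(2d-2)/(2d-1)<1$. Hence $\mathbb EZ\le C$.

Since $2d\le n/2$, the variable $Z$ is independent of $G$. The factor multiplying $\lambda$ in (3.1) is at most $Cn/h$. Therefore

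$$\mathbb E\big[(\widetilde m_n(x)-m(x))^2\,\mathbf 1_{G^c}\big]\le\frac{Cn}h\,\mathbb EZ\;\mathbb P(G^c)\le\frac Cn$$

by (3.3). Adding the bound of Theorem 3.1 completes the proof. □

## 4. Extensions

### 4.1. Narrow initial windows

For a compactly supported kernel and small $c$, the risk (1.2) is infinite (Proposition 5.1). The rate then survives in each of the following forms.

**Corollary 4.1.** *Let $c>0$ be arbitrary.*

1. *The loss $\int(\widetilde m_n-m)^2$, and its conditional expectation given the design, are $O_P(n^{-2d/(2d+1)})$.*
2. *If $|m|\le A$, then $\widetilde m_n$ truncated to $[-A,A]$ has risk $O(n^{-2d/(2d+1)})$.*
3. *If $h_t$ is replaced by $\max(h_t,1/a)$ for $t\le2d$, then the untruncated estimator has risk $O(n^{-2d/(2d+1)})$.*

*Proof.* For the first claim, integrate Theorem 3.1 over $x$, and use Markov's inequality and (3.3). For the second, truncation does not increase the error, and $G^c$ contributes at most $4A^2\mathbb P(G^c)$. For the third, the sum $\sum_t h_t^{2d}$ in (3.5) grows by at most a constant, and the first $2d$ weights are at least $\kappa/\max(c,1/a)$. The proofs of Theorems 3.1 and 3.2 are otherwise unchanged. □

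### 4.2. Hölder smoothness

Let $0<\alpha\le d$. Suppose that for each $x$ there is a polynomial $p$ of degree less than $d$ with $|m(y)-p(y)|\le L|y-x|^\alpha$ on $[0,1]$, and take $h_t=c\,t^{-1/(2\alpha+1)}$. Then (3.1) and (3.5) hold with the exponent $2d$ replaced by $2\alpha$, and $\sum_{t\le n}h_t^{2\alpha}\le(2\alpha+1)nh^{2\alpha}$. The product $nh$ still grows as a power of $n$. Theorems 3.1 and 3.2 and Corollary 4.1 therefore hold with the rate $n^{-2\alpha/(2\alpha+1)}$.

## 5. Examples

Gu and Lafferty require of the kernel only that $\int K=1$, $\int uK=0$ and $\int u^2K<\infty$. These conditions do not imply the risk bound, for two separate reasons. The proofs are in Appendix A and play no part in Section 3.

The first reason is the sequential counterpart of the phenomenon found by Seifert & Gasser (1996).

**Proposition 5.1.** *Under the assumptions of Section 3, suppose that $\sigma>0$, that $K$ vanishes outside $[-b,b]$, and that $bh_{2d}<1$. Then $R(\widetilde m_n,m)=\infty$ for every $n\ge2d$, however the estimator is defined when $\boldsymbol S_n$ is singular.*

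Consider a bounded kernel that is continuous and positive on $(-1,1)$ and zero elsewhere. If $h_{2d}>1$, Theorem 3.2 applies with $a=1/h_{2d}$. Thus the unmodified estimator has the minimax rate for $c>(2d)^{1/(2d+1)}$ and infinite risk for $c<(2d)^{1/(2d+1)}$. In particular, the index $2d$ in Theorem 3.2 cannot be lowered.

The second reason is that heavy tails create bias near the boundary.

**Proposition 5.2.** *Let $d=2$, $f\equiv1$ and $m(y)=y^2$, and let $K$ be the density proportional to $(1+|u|)^{-13/4}$. Then $K$ is positive and symmetric with finite second moment, but $R(\widetilde m_n,m)\ge n^{-7/10}/C$ for all large $n$.*

A stronger tail condition is therefore necessary. We do not claim that a moment of order $2d$ is the weakest one possible.

## 6. Summary and Conclusions

The minimax rate of sequential local polynomial regression follows from two inequalities for the number $\lambda$ and one binomial expectation. On the event $G$, the bound on $\lambda$ uses only the latter half of the sample, where all bandwidths are comparable. The earlier, wider bandwidths enter only through the average $n^{-1}\sum_t h_t^{2d}$. When the first $2d$ windows cover the domain, they also keep the estimator stable off $G$, so that no regularization is required.

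## A. Proofs for the Examples

### A.1. Proof of Proposition 5.1

Choose $\eta>0$ with $\eta+bh_{2d}<1$ and $3\eta\le\min(1,ah)$, and let $x\in[0,\eta]$. Consider the event that $X_1,\ldots,X_{2d-1}\in(2\eta,3\eta)$ and that $X_t>\eta+bh_{2d}$ for $2d\le t\le n$. It has positive probability. On this event exactly the first $2d-1$ weights are positive, and $\boldsymbol S_n$ is almost surely invertible.

Put $\boldsymbol z=(X_t-X_1)_{t=2}^{2d-1}\in\mathbb R^{2d-2}$. Applying (2.2) to $p(y)=(y-X_1)^{d-1}$, and then Cauchy–Schwarz, gives

$$\eta^{2d-2}\le p(x)^2\le\|\boldsymbol z\|^{2d-2}\sum_t w_t^2q(X_t)^2.$$

The conditional variance of $\widetilde m_n(x)$ is thus at least $\sigma^2(\eta/\|\boldsymbol z\|)^{2d-2}$. Given the event and $X_1$, the vector $\boldsymbol z$ has a density bounded away from zero near the origin. The function $\|\boldsymbol z\|^{-(2d-2)}$ is not integrable there in dimension $2d-2$. Hence the mean squared error is infinite for every $x\in[0,\eta]$. □

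### A.2. Proof of Proposition 5.2

Let $n$ be large and $x\in[0,h]$, and set $\mu_j=n^{-1}\sum_t w_t(X_t-x)^j$. Solving the two normal equations shows that the conditional bias is

$$\frac{\mu_2^2-\mu_1\mu_3}{\mu_0\mu_2-\mu_1^2}, \tag{A.1}$$

where the denominator is almost surely positive. For odd $j$, symmetry of $K$ gives

$$\mathbb E\big[w_t(X_t-x)^j\big]=h_t^j\int_{x/h_t}^{(1-x)/h_t}u^jK(u)\,du\ge0.$$

When $t>n/2$, the range of integration contains $[1,1/(4h)]$. It follows that $\mathbb E\mu_1\ge h/C$ and $\mathbb E\mu_3\ge h^{9/4}/C$.

Since $|u|K(u)$ and $|u|^3K(u)$ are bounded,

$$\operatorname{Var}\mu_1\le\frac Cn\le Ch^5,\qquad\operatorname{Var}\mu_3\le\frac C{n^2}\sum_{t=1}^n h_t^4\le Ch^9.$$

Also $\mathbb E\mu_0\le1$ and $\mathbb E\mu_2\le Cn^{-1}\sum_t h_t^2\le Ch^2$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$ we have simultaneously

$$\mu_1\ge h/C,\qquad\mu_3\ge h^{9/4}/C,\qquad\mu_0\le C,\qquad\mu_2\le Ch^2.$$

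In that case (A.1) has absolute value at least $h^{5/4}/C$. Squaring and integrating over $x\in[0,h]$ gives $R(\widetilde m_n,m)\ge h^{7/2}/C$, and $h=c\,n^{-1/5}$. □
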